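# Characterizing Leave-One-Out Regret under Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In leave-one-out prediction, each of $n$ labels is predicted from the other $n-1$, and the total logarithmic loss is compared with that of the best model in a class. For sequential prediction, the minimax regret is given by Shtarkov's formula. We prove a counterpart for leave-one-out prediction. For every class, the minimax regret, maximized over subsamples, is within universal constant factors of the logarithm of the largest Bhattacharyya affinity between the maximized likelihood and a product distribution. We give two applications. For logistic regression in dimension $d\ge3$ with parameter norm at most $B\ge1$, the minimax regret has order $\min\{n,\,B\sqrt n,\,d\log(2+\min\{B^2,n\}/d)\}$. Dividing by $n$ gives the minimax excess risk of improper logistic regression, with or without misspecification. For two-level models built on an arbitrary binary class, we show that exactly four rates occur, namely $1$, $\log\log n$, $\log n$ and $n$, and we determine which classes have each rate.

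## 1. Introduction

This paper concerns the probabilistic prediction of a held-out label. Let $\mathcal X$ be a space of inputs, $\mathcal Y$ a countable set of labels, and $\mathcal F$ a nonempty class of conditional probability mass functions (pmfs) $f(\cdot\mid x)$. Fix a *design* $x=(x_1,\dots,x_n)\in\mathcal X^n$. For $A\subseteq[n]$ and $y\in\mathcal Y^A$, the likelihood and the maximized likelihood are
$$
f_A(y)=\prod_{i\in A}f(y_i\mid x_i),\qquad M_A(y)=\sup_{f\in\mathcal F}f_A(y).
$$
A *leave-one-out predictor* on $A$ is a family of pmfs $q_i(\cdot\mid y_{A\setminus i})$, $i\in A$, which may depend on the design. The minimax regret on $A$ is
$$
R(A)=\inf_q\ \sup_{y:\,M_A(y)>0}\ \log\frac{M_A(y)}{\prod_{i\in A}q_i(y_i\mid y_{A\setminus i})},
$$
with $R(\emptyset)=0$. We study
$$
R^*(\mathcal F,x)=\max_{A\subseteq[n]}R(A),\qquad R_n(\mathcal F)=\sup_{x\in\mathcal X^n}R^*(\mathcal F,x).
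$$
Thus $R_n(\mathcal F)$ is the minimax regret over designs with at most $n$ points. Nothing is assumed about the labels. By exchangeability, regret $r$ on $n+1$ points yields expected excess risk $r/(n+1)$ from $n$ i.i.d. examples, whether or not the model is well specified.

This route to risk bounds was taken by Haussler, Littlestone and Warmuth [11] for classification. Forster and Warmuth [5] took it for Bernoulli and Gaussian density estimation and for linear regression. Fogel and Feder [4] studied the minimax problem above. They found regret $m-1+o(1)$ for the class of all distributions on $m$ symbols. For models built on a class of VC dimension $d$, they proved an $O(d\log n)$ bound, with matching lower bounds for particular classes. Qian and Xu [18] treat general classes, including logistic models, through oracle inequalities that multiply the comparator's loss by a constant.

In sequential prediction on a known design, one formula covers every class. The minimax regret is the logarithm of the Shtarkov sum [19],
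$$
\mathrm{Sh}(A)=\log\sum_{y\in\mathcal Y^A}M_A(y).
$$
This is an upper bound on $R(A)$, but it can have the wrong order. For the Bernoulli model, $\mathrm{Sh}$ has order $\log n$ while $R$ is bounded. For indicators of single points, both have order $\log n$. To our knowledge, no complexity measure was known to determine leave-one-out regret up to constants, and the order of the regret was open even for logistic regression.

### 1.1. Our Results

We solve this problem using the following quantity.

**Definition 1.1.** The *Shtarkov affinity* of $\mathcal F$ on $A$ is
$$
K(A)=\log\ \sup_g\sum_{y\in\mathcal Y^A}\sqrt{g(y)\,M_A(y)},
$$
where $g$ ranges over all product pmfs $g(y)=\prod_{i\in A}g_i(y_i)$. We set $K(\emptyset)=0$ and $K^*(\mathcal F,x)=\max_{A\subseteq[n]}K(A)$.

**Theorem 1.2.** *For every class $\mathcal F$ and every design $x$,*
$$
\frac{K^*(\mathcal F,x)}{\log 2}\ \le\ R^*(\mathcal F,x)\ \le\ 12\,K^*(\mathcal F,x).
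$$

The theorem requires no convexity, smoothness or bound on likelihood ratios. We prove it in Section 2. In Section 3, we compare it with Shtarkov's formula and deduce a bound for unions of classes.

In Section 4, we determine the minimax regret and the minimax excess risk of logistic regression. The known fast rates for the excess risk are $O(d\log(Bn)/n)$ [13, 6], $O((d+B^2)/n)$ [15], and $O(d\log(n)/n)$ [17]. We obtain
$$
\frac dn\log\Big(2+\frac{\min\{B^2,n\}}{d}\Big),
$$
and prove that the minimum of this rate, $B/\sqrt n$ and $1$ is optimal. For example, when $d\ge3$ is fixed and $B=\sqrt{\log n}$, the earlier bounds have order $\log(n)/n$, while the minimax rate is $\log\log(n)/n$.

In Section 5, we find the order of the regret of the two-level model over every binary class. For a VC class, the $\log n$ factor is necessary exactly when the star number is infinite. Infinite classes with finite star number, such as thresholds, have regret of order $\log\log n$.

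### 1.2. Related Work

Recent leave-one-out bounds for bounded losses appear in [7, 14]. Wu and Szpankowski [21] bound the cumulative regret of two-level models with unknown i.i.d. inputs.

Tempered Shtarkov sums are used by Grünwald and Mehta [8] to bound excess risk from above. Localization is a standard way to remove logarithms from information-theoretic risk bounds [2, 23, 16]. Our predictor combines three existing devices: normalized maximum likelihood [19], averaging of sequential predictions [2, 22], and geometrically growing stages, as in [12].

Lemma 4.2 is a fixed-design version of the analysis of the sample minmax predictor by Mourtada and Gaïffas [15]. Section 5 uses the star number of Hanneke and Yang [9], together with a decomposition by Hellinger distance in the tradition of [20].

### 1.3. Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{kl}(p\|q)$ for the relative entropy between Bernoulli distributions. A *$p$-subset* of a finite set contains each element independently with probability $p$. The letter $C$ denotes a universal constant that may change between occurrences. We drop the subscript $A$ when $A=[n]$, and the arguments of $R^*$ and $K^*$ when they are clear.

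## 2. Regret Bounds

In this section, we prove the two halves of Theorem 1.2. Each is stated for $A=[n]$. Applying both to every subdesign gives the theorem.

**Theorem 2.1.** $R([n])\le12K^*$.

The proof considers predictors that see only a random part of the labels. A *rule* $\pi$ specifies a pmf $\pi_i(\cdot\mid S,y_S)$ for every $i\in[n]$, $S\subseteq[n]\setminus\{i\}$ and $y_S\in\mathcal Y^S$. Its regret at density $p$ is
$$
\Delta(\pi,p)=\sup_{f,y}\ \sum_{i=1}^n\mathbb E\log\frac{f(y_i\mid x_i)}{\pi_i(y_i\mid S_i,y_{S_i})}.
$$
Here $S_i$ is a $p$-subset of $[n]\setminus\{i\}$, and the supremum is over pairs with $f_{[n]}(y)>0$. At $p=1$, this is the regret of a leave-one-out predictor.

**Lemma 2.2.** *Suppose $K^*<\infty$ and $0<p<p'\le1$. For every rule $\pi$ with $\Delta(\pi,p)<\infty$, there is a rule $\pi'$ with*
$$
\Delta(\pi',p')\le\frac12\Delta(\pi,p)+\frac{K^*}{p'-p}.
$$

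*Proof.* Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put
$$
S=\{i:U_i\le p\},\qquad A=\{i:p<U_i\le p'\}.
$$
Given $S$, $A$ and $y_S$, let $g$ be the product of the pmfs $\pi_i(\cdot\mid S,y_S)$ over $i\in A$. Define a pmf on $\mathcal Y^A$ by
$$
Q(z)=\frac{\sqrt{g(z)M_A(z)}}{Z},
$$
where $Z$ is the normalizing constant. Since $g$ is a product pmf, $Z\le e^{K^*}$.

For $i\in A$, let $c_i$ be the conditional pmf under $Q$ of coordinate $i$, given that each coordinate $k\in A$ with $U_k<U_i$ equals $y_k$. Define
$$
\pi'_i(\cdot\mid T,y_T)=\mathbb E\big[c_i(\cdot)\ \big|\ i\in A,\ (S\cup A)\setminus\{i\}=T\big].
$$
If $Z=0$, or if a conditioning event has probability zero, we use an arbitrary fixed pmf. The pmf $c_i$ uses only labels indexed by $(S\cup A)\setminus\{i\}$, so $\pi'$ is a rule.

Fix $f$ and $y$ with $f_{[n]}(y)>0$, and write $f_i=f(y_i\mid x_i)$. Because $\Delta(\pi,p)$ is finite, $g(y_A)>0$ almost surely, and hence $Q(y_A)>0$. The chain rule and $M_A\ge f_A$ give
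$$
\sum_{i\in A}\log\frac{f_i}{c_i(y_i)}
=\log\frac{f_A(y_A)}{Q(y_A)}
\le K^*+\frac12\sum_{i\in A}\log\frac{f_i}{\pi_i(y_i\mid S,y_S)}. \tag{1}
$$

The event $i\in A$ has probability $p'-p$. Given this event, $S$ is a $p$-subset of $[n]\setminus\{i\}$. The right side of (1) therefore has expectation at most $K^*+\frac12(p'-p)\Delta(\pi,p)$.

Given the same event, $(S\cup A)\setminus\{i\}$ is distributed as a $p'$-subset $T_i$ of $[n]\setminus\{i\}$. By Jensen's inequality, the left side of (1) has expectation at least
$$
(p'-p)\sum_{i=1}^n\mathbb E\log\frac{f_i}{\pi'_i(y_i\mid T_i,y_{T_i})}.
$$
Divide by $p'-p$ and take the supremum over $f$ and $y$. ∎

*Proof of Theorem 2.1.* Assume $K^*<\infty$. On a single coordinate every pmf is a product, so the equality case of Cauchy–Schwarz gives
$$
K(\{i\})=\tfrac12\log\sum_zM_{\{i\}}(z).
$$
Consider the rule that ignores the other labels and predicts in proportion to $M_{\{i\}}$. It has regret at most $2nK^*$ at every density.

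Let $p_j=(2/3)^j$. Start from this rule at density $p_J$ and apply Lemma 2.2 repeatedly. The regrets $\Delta_j$ of the resulting rules at densities $p_j$ satisfy
$$
\Delta_J\le2nK^*,\qquad \Delta_j\le\tfrac12\Delta_{j+1}+3(3/2)^jK^*\quad(0\le j<J).
$$
Consequently,
$$
\Delta_0\le2^{1-J}nK^*+3K^*\sum_{j<J}(3/4)^j
=2^{1-J}nK^*+12K^*\big(1-(3/4)^J\big).
$$
This is at most $12K^*$ once $(3/2)^J\ge n/6$. Since $p_0=1$, the theorem follows. ∎

For the converse, we assemble leave-one-out predictors into a joint distribution.

**Theorem 2.3.** $K([n])\le R^*\log2$.

*Proof.* Assume $R^*<\infty$. Fix $r>R^*\ge0$ and a product pmf $g$. For each nonempty $T\subseteq[n]$, choose a leave-one-out predictor $q^T$ on $T$ with regret at most $r$.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and put $T(i)=\{k:U_k\le U_i\}$. Define
$$
P_U(y)=\prod_{i:\,U_i\le1/2}g_i(y_i)\ \prod_{i:\,U_i>1/2}q_i^{T(i)}\big(y_i\mid y_{T(i)\setminus i}\big).
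$$
This is a pmf, since it generates the labels one at a time in increasing order of $U_i$.

Fix $f$ and $y$ with $g(y)f_{[n]}(y)>0$, and set
$$
a(i,T)=\log\frac{f(y_i\mid x_i)}{q_i^T(y_i\mid y_{T\setminus i})}.
$$
These numbers are finite, and $\sum_{i\in T}a(i,T)\le r$ for every $T$. Conditioning the $i$th term on $U_i=u$, we obtain
$$
\mathbb E\sum_{i:\,U_i>1/2}a(i,T(i))
=\int_{1/2}^1\sum_{T\ne\emptyset}u^{|T|-1}(1-u)^{n-|T|}\sum_{i\in T}a(i,T)\,du
\le r\int_{1/2}^1\frac{du}u.
$$
Therefore
$$
\mathbb E\log P_U(y)\ge\tfrac12\log g(y)+\tfrac12\log f_{[n]}(y)-r\log2.
$$
Jensen's inequality and a supremum over $f$ give $\mathbb EP_U(y)\ge2^{-r}\sqrt{g(y)M(y)}$. This also holds when the right side is zero. Summing over $y$ yields $\sum_y\sqrt{g(y)M(y)}\le2^r$. Now let $r$ decrease to $R^*$. ∎

**Remark 2.4.** The maximum over subdesigns is needed. On $n$ distinct inputs, let $\mathcal F$ consist of the deterministic binary labelings of even parity. Each label is determined by the others, so $R([n])=0$. The uniform pmf $g$, however, shows that $K([n])\ge(n/2-1)\log2$.

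## 3. A Comparison with Sequential Prediction

We first record how much the Shtarkov sum alone says about leave-one-out regret.

**Proposition 3.1.** $R^*\le\mathrm{Sh}([n])\le(1+\log n)R^*$.

*Proof.* If $\mathrm{Sh}(A)$ is finite, the successive conditionals of $e^{-\mathrm{Sh}(A)}M_A$ form a leave-one-out predictor with regret $\mathrm{Sh}(A)$. Moreover, $\mathrm{Sh}$ is monotone in $A$, because $\sum_zM_{A\cup\{i\}}(y,z)\ge M_A(y)$. This proves the first inequality.

For the second, take $r$ and $q^T$ as in the proof of Theorem 2.3. Order the indices uniformly at random, and let $T_t$ be the set of the first $t$ indices. Generate the $t$th label using $q^{T_t}$, and call the resulting pmf $P$. Given $T_t$, the $t$th index is uniform in $T_t$. Hence $\mathbb E\log(f_{[n]}(y)/P(y))\le\sum_{t\le n}r/t$. Apply Jensen's inequality, take the supremum over $f$, and sum over $y$. ∎

For parametric classes, this leaves every possibility between bounded and logarithmic regret. The Shtarkov affinity closes the gap while keeping a useful property of the Shtarkov sum. If $\mathcal F\subseteq\bigcup_k\mathcal F_k$ and $M^k_A$ is the maximized likelihood of $\mathcal F_k$, then
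$$
\sum_y\sqrt{g(y)M_A(y)}\le\sum_k\sum_y\sqrt{g(y)M^k_A(y)}. \tag{2}
$$

**Corollary 3.2.** *If $\mathcal F\subseteq\mathcal F_1\cup\dots\cup\mathcal F_N$, then*
$$
R^*(\mathcal F,x)\le12\log N+9\max_kR^*(\mathcal F_k,x).
$$

*Proof.* By (2), $K^*(\mathcal F,x)\le\log N+\max_kK^*(\mathcal F_k,x)$. Apply both sides of Theorem 1.2 and use $12\log2<9$. ∎

**Remark 3.3.** Corollary 3.2 is a leave-one-out counterpart of sample splitting followed by the progressive mixture rule [2, 22]. For i.i.d. data, that procedure could replace it in Section 4. Inequality (2) gives more than the corollary, since classes far from $g$ may contribute very little. Section 5 relies on this.

## 4. The Minimax Rate of Logistic Regression

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathcal Y=\{-1,1\}$. Put $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. The class $\mathcal F_{d,B}$ consists of the models
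$$
f_\theta(y\mid x)=\sigma(y\langle\theta,x\rangle),\qquad\|\theta\|\le B.
$$
For a distribution $P$ on $\mathcal X\times\mathcal Y$, the risk of a conditional pmf $q$ is $L_P(q)=-\mathbb E_P\log q(Y\mid X)$. The minimax excess risk is
$$
\mathcal E_n=\inf_{\hat q}\sup_P\Big(\mathbb EL_P(\hat q)-\min_{\|\theta\|\le B}L_P(f_\theta)\Big),
$$
where $\hat q$ is computed from $n$ i.i.d. examples and need not belong to the class. Let $\mathcal E_n^{\rm well}$ be the same quantity with $P$ restricted to distributions whose conditional pmf lies in $\mathcal F_{d,B}$. By convexity, randomizing $\hat q$ does not help.

**Theorem 4.1.** *Let $d\ge3$, $1\le B<\infty$ and $n\ge1$. Put*
$$
\psi_n=\min\Big\{n,\ B\sqrt n,\ d\log\Big(2+\frac{\min\{B^2,n\}}d\Big)\Big\}.
$$
*Then*
$$
\psi_n/C\ \le\ n\mathcal E_n^{\rm well}\ \le\ n\mathcal E_n\ \le\ R_{n+1}(\mathcal F_{d,B})\ \le\ C\psi_n.
$$

Since $\psi_n\le\psi_{n+1}\le2\psi_n$, the regret $R_n(\mathcal F_{d,B})$ has order $\psi_n$ for $n\ge2$. The proof uses the following bound for a ball with arbitrary center, adapted from [15].

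**Lemma 4.2.** *Let $\theta_0\in\mathbb R^d$ and $\lambda\ge1$. The logistic models with $\|\theta-\theta_0\|\le\rho$ satisfy*
$$
R_n\le\frac{\lambda\rho^2}2+\min\Big\{\frac n{4\lambda},\ e^2d\Big\}.
$$

*Proof.* Fix a design with at most $n$ points. Let $\theta_y$ minimize
$$
J_y(\theta)=\sum_k\ell(y_k\langle\theta,x_k\rangle)+\frac\lambda2\|\theta-\theta_0\|^2.
$$
Let $y^i$ be $y$ with its $i$th label flipped. Put $z_i=y_i\langle\theta_y,x_i\rangle$ and $z'_i=y_i\langle\theta_{y^i},x_i\rangle$. Normalizing the fitted probabilities of the two possible labels gives the leave-one-out predictor
$$
q_i(y_i\mid y_{-i})=\frac{\sigma(z_i)}{\sigma(z_i)+\sigma(-z'_i)}=\frac{\sigma(z_i)}{1+\sigma(z_i)-\sigma(z'_i)}.
$$
Its total loss is at most $J_y(\theta_y)+\sum_i(\sigma(z_i)-\sigma(z'_i))$. The first term exceeds the loss of any model in the ball by at most $\lambda\rho^2/2$.

To bound the sum, note that $\ell(-t)=\ell(t)+t$, so $J_{y^i}(\theta)=J_y(\theta)+y_i\langle\theta,x_i\rangle$. The optimality conditions give
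$$
\bar H_i(\theta_y-\theta_{y^i})=y_ix_i,
$$
where $\bar H_i\succeq\lambda I$ is the average Hessian of $J_y$ on the segment between the two minimizers. Hence $\|\theta_y-\theta_{y^i}\|\le1$ and
$$
0\le z_i-z'_i=x_i^\top\bar H_i^{-1}x_i\le1/\lambda.
$$
As $\sigma'\le1/4$, the sum is at most $n/(4\lambda)$.

Next, $|\sigma''|\le\sigma'$, so $\sigma'$ changes by at most a factor $e$ on an interval of length one. Let $H=\lambda I+\sum_k\sigma'(z_k)x_kx_k^\top$ be the Hessian at $\theta_y$. Then $\bar H_i\succeq H/e$, and
$$
\sum_i\big(\sigma(z_i)-\sigma(z'_i)\big)\le e^2\sum_i\sigma'(z_i)\,x_i^\top H^{-1}x_i=e^2\operatorname{tr}\big(H^{-1}(H-\lambda I)\big)\le e^2d.\qquad∎
$$

*Proof of Theorem 4.1.*

**Upper bound on the regret.** It suffices to show $R_n\le C\psi_n$. The uniform predictor has regret at most $n\log2$. If $B\le\sqrt n$, Lemma 4.2 with $\theta_0=0$ and $\lambda=\sqrt n/B$ gives $R_n\le B\sqrt n$. Thus $R_n\le\min\{n,B\sqrt n\}$.

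By the usual volume bound, the parameter ball is covered by at most $(1+2B/\sqrt d)^d$ balls of radius $\sqrt d$. Each has regret at most $8d$, by Lemma 4.2 with $\lambda=1$. Corollary 3.2 gives
$$
R_n\le12d\log(1+2B/\sqrt d)+72d\le Cd\log(2+B^2/d).
$$

For a bound independent of $B$, let $\xi_1,\dots,\xi_n$ be independent with distribution function $\sigma$. The signs of $\langle\theta,x_i\rangle-\xi_i$ are distributed as the labels under $f_\theta$. So $M(y)$ is at most the probability that some $\theta\in\mathbb R^d$ produces the sign vector $y$. An arrangement of $n$ affine hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}\binom nj$ open cells. Summing over $y$ and using Proposition 3.1,
$$
R_n\le\log\sum_{j\le d}\binom nj\le Cd\log(2+n/d).
$$

**From regret to risk.** Fix $\varepsilon>0$. For each design of length $n+1$, choose a predictor with regret at most $R_{n+1}+\varepsilon$. Since $\log M(y)$ is uniformly continuous in the design, this choice can be made constant on the cells of a finite Borel partition.

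Given $n$ examples and a test input, insert the test input at each of the $n+1$ possible positions and average the resulting predictions. For every position, the extended sequence of examples is i.i.d. By Jensen's inequality, the expected test loss is at most the expected total leave-one-out loss divided by $n+1$. This is at most $L_P(f_\theta)+(R_{n+1}+\varepsilon)/(n+1)$ for every $\|\theta\|\le B$. Hence $n\mathcal E_n\le R_{n+1}$. Clearly $\mathcal E_n^{\rm well}\le\mathcal E_n$.

**First lower bound.** We use Assouad's method. Let $m=\lfloor\min\{n,B\sqrt n,d\}\rfloor\ge1$ and $\varepsilon=\sqrt{m/n}\le1$. Let $X$ be uniform on the first $m$ basis vectors. Give the first $m$ coordinates of $\theta$ independent uniform values in $\{\pm\varepsilon\}$, and set the rest to zero. Then $\|\theta\|=m/\sqrt n\le B$.

Flipping one sign changes the law of the sample by relative entropy $(n/m)\varepsilon\tanh(\varepsilon/2)\le1/2$. By Pinsker's inequality, every estimate of that sign errs with probability at least $1/4$. Estimate it by comparing the prediction at the corresponding basis vector with $1/2$. When this estimate is wrong, the conditional excess loss at that vector is at least $2(\sigma(\varepsilon)-1/2)^2\ge2\varepsilon^2/25$. Therefore
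$$
n\mathcal E_n^{\rm well}\ge m/50.
$$
Put $t=\min\{B^2,n\}/d$. If $t\le2^{48}$, then $\psi_n\le Cm$ and we are done.

**Second lower bound.** Suppose $t>2^{48}$. Now let $m=\lfloor d/3\rfloor$ and $s=\lfloor t^{1/6}\rfloor\ge256$. Choose $m$ disjoint blocks of three coordinates. In each block, place the $s$ inputs
$$
\tfrac1{\sqrt2}(\cos\varphi_j,\sin\varphi_j,1),\qquad\varphi_j=2\pi j/s,\quad j\in[s].
$$
Give each input probability $1/(8n)$ and put the remaining mass at the origin. This is possible because $ms\le n$.

Independently for each block, draw $k$ uniformly from $[s]$ and set that block of $\theta$ to $\frac{s^3}{\sqrt2}(\cos\varphi_k,\sin\varphi_k,-1)$. Set unused coordinates to zero. Then $\|\theta\|^2=ms^6\le B^2$. The probability of label $1$ at input $j$ of the block is
$$
p_{jk}=\sigma\big(-s^3\sin^2(\pi(j-k)/s)\big).
$$
Thus $p_{kk}=1/2$, and $p_{jk}\le e^{-4s}$ for $j\ne k$.

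Fix a block. It receives $s/8$ training inputs on average, so with probability at least $3/4$ it receives at most $s/2$. Condition on training inputs with this property and on all training labels outside the block. These are independent of the block's index $k$. Let $W\subseteq[s]$ index the unseen inputs of the block, so that $|W|\ge s/2$.

Let $q_j$ be the probability that the estimator assigns to label $1$ at input $j$ when all training labels in the block are $-1$. For each $k\in W$, this outcome has probability at least $1-se^{-4s}\ge1/2$. The block's contribution to the conditional expected excess risk is therefore at least
$$
\frac1{16ns}\sum_{j\in W}\sum_{k\in W}\mathrm{kl}(p_{jk}\|q_j). \tag{3}
$$
We have $\mathrm{kl}(\frac12\|q)\ge\frac12\log\frac1{4q}$ and $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2\ge q/2-p$. Since $|W|-1\ge s/4$, each inner sum in (3) is at least
$$
\frac12\log\frac1{4q_j}+\frac{sq_j}8-se^{-4s}\ \ge\ \frac12\log\frac s{16}+\frac12-se^{-4s}\ \ge\ \frac14\log s.
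$$
The first inequality follows by minimizing over $q_j$. So (3) is at least $\log s/(128n)$. Summing over the blocks,
$$
n\mathcal E_n^{\rm well}\ge\frac3{512}\,m\log s.
$$
Finally, $m\ge d/5$ and $s\ge t^{1/7}$, so the right side is at least $d\log(2+t)/C$. ∎

## 5. Four Rates for Two-Level Models

Let $\mathcal Y=\{0,1\}$ and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. The two-level class $\mathcal F_{\mathcal H}$ consists of the models
$$
x\mapsto\mathrm{Bernoulli}(\theta_{h(x)}),\qquad h\in\mathcal H,\quad\theta_0,\theta_1\in[0,1].
$$
A *star* of size $m$ consists of inputs $x_1,\dots,x_m$ and functions $h_0,\dots,h_m\in\mathcal H$ such that, for $i,j\in[m]$, $h_j(x_i)\ne h_0(x_i)$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of these sizes [9]. A shattered set gives a star, so the VC dimension is at most $\mathfrak s$.

**Theorem 5.1.** *Write $R_n=R_n(\mathcal F_{\mathcal H})$.*

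1. *If $\mathcal H$ is finite, then $\log2\le R_n\le12\log|\mathcal H|+18$.*
2. *If $\mathcal H$ is infinite and $\mathfrak s<\infty$, then, as $n\to\infty$,*
$$
(1-o(1))\log\log n\le R_n\le12\log\log n+O_{\mathfrak s}(1).
$$
3. *If $\mathfrak s=\infty$ and the VC dimension $d$ is finite, then $\frac12\log(n/e)\le R_n\le(d+2)\log(n+1)$.*
4. *If the VC dimension is infinite, then $R_n=n\log2$.*

We use three standard results.

* **Packing** [10]. A subset of $\{0,1\}^k$ with VC dimension at most $v$ and pairwise Hamming distances at least $\varepsilon k$, where $0<\varepsilon\le1$, has at most $e(v+1)(2e/\varepsilon)^v$ elements.
* **Chaining** [1, Ch. 13]. If a family $\mathcal C$ of subsets of a finite set has VC dimension at most $v\ge1$, and the $\epsilon_i$ are independent random signs, then $\mathbb E\max_{W\in\mathcal C}|\sum_{i\in W}\epsilon_iz_i|\le C\sqrt v\|z\|$ for every vector $z$.
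* **Darling–Erdős** [3]. For a simple random walk $(S_k)$, the ratio $\max_{k\le n}S_k/\sqrt{2k\log\log n}$ tends to $1$ in probability.

The main step is the upper bound in case 2, for which we parametrize by angles. Let $p_a=\mathrm{Bernoulli}(\sin^2a)$ for $a\in[0,\pi/2]$, and let $P_u=\bigotimes_ip_{u_i}$ for a vector $u$ of angles. Then
$$
\sum_y\sqrt{P_g(y)P_u(y)}=\prod_i\cos(g_i-u_i)\le e^{-\|g-u\|^2/2}. \tag{4}
$$

**Lemma 5.2.** *Let $\mathcal C$ be a family of subsets of a finite set $I$, with VC dimension at most $v\ge1$. Let $a$ be an angle, let $0<\tau\le1$, and let $\tilde a$ be the point of $[\tau/2,\pi/2-\tau/2]$ nearest to $a$. If the $Y_i$ are independent with pmf $p_{\tilde a}$, then*
$$
\mathbb E\sup_{W\in\mathcal C,\ |b-a|\le3\tau}\ \prod_{i\in W}\Big(\frac{p_b(Y_i)}{p_{\tilde a}(Y_i)}\Big)^4\le e^{C(v+|I|\tau^2)}.
$$

*Proof.* Put $\kappa=\sin\tilde a\cos\tilde a\ge\tau/3$ and $\xi_i=(Y_i-\sin^2\tilde a)/\kappa$. Each $\xi_i$ has mean zero and variance one, and $|\xi_i|\le3/\tau$.

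The likelihood ratio at $i$ equals $1+t\xi_i$, where $t=(\sin^2b-\sin^2\tilde a)/\kappa$. Since $|b-\tilde a|\le4\tau$, Taylor's theorem gives
$$
|t|\le2|b-\tilde a|+|b-\tilde a|^2/\kappa\le56\tau.
$$
The supremum is therefore at most $\exp(224\tau\max_W|\sum_{i\in W}\xi_i|)$. By symmetrization, its expectation is at most $\mathbb Ee^{448\tau Z}$, where $Z=\max_W|\sum_{i\in W}\epsilon_i\xi_i|$.

Given $\xi$, the chaining bound and the bounded differences inequality yield
$$
\mathbb E\big[e^{448\tau Z}\mid\xi\big]\le e^{C\tau\sqrt v\|\xi\|+C\tau^2\|\xi\|^2}\le e^{Cv+C\tau^2\|\xi\|^2}.
$$
The variables $\tau^2\xi_i^2$ are independent, lie in $[0,9]$, and have mean $\tau^2$. By convexity, $\mathbb Ee^{C\tau^2\xi_i^2}\le1+e^{9C}\tau^2$. Taking the product over $i\in I$ proves the lemma. ∎

*Proof of Theorem 5.1.* We will use the fact that, for independent uniform labels, every leave-one-out predictor has expected total loss at least $n\log2$.

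**Case 1.** On one input, both labels have maximized likelihood one, so $R_n\ge\log2$.

For the upper bound, fix $h$ and use Laplace's rule in each of its two cells. In a cell of $m$ points, a label occurring $k$ times receives probability $k/(m+1)$ when one of its occurrences is held out. The regret in the cell is $m\log(1+1/m)\le1$. Each $h$ thus contributes a class of regret at most $2$, and Corollary 3.2 applies.

**Case 4.** On a shattered set, $M\equiv1$, so uniform labels give $R_n\ge n\log2$. The uniform predictor attains this value.

**Case 3.** By Sauer's lemma, $\mathcal H$ has at most $(n+1)^d$ patterns on the design. Each pattern has at most $(n+1)^2$ pairs of empirical frequencies. Hence $\sum_yM(y)\le(n+1)^{d+2}$, and Proposition 3.1 gives the upper bound.

For the lower bound, take a star of size $n$. Let $g$ flip each label of $h_0$ independently with probability $1/n$. Each of the labelings $h_1,\dots,h_n$ has $M=1$ and $g\ge1/(en)$. So $K([n])\ge\frac12\log(n/e)$, and Theorem 1.2 applies.

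**Case 2, lower bound.** Start with $V_0=\mathcal H$. Given an infinite class $V_{i-1}$, choose an input $x_i$ on which its members disagree. Choose a label $b_i$ for which $V_i=\{h\in V_{i-1}:h(x_i)=b_i\}$ is infinite, and pick $h_i\in V_{i-1}\setminus V_i$. Then $h_k(x_i)=b_i$ for $i<k$, and $h_k(x_k)\ne b_k$.

By Ramsey's theorem, we can pass to an infinite subsequence on which $b_i=b$ is constant and $h_k(x_i)$ has the same value for all $k<i$. If that value were $b$, there would be arbitrarily large stars. So $h_k(x_i)=b$ exactly when $i<k$.

Take uniform labels $Y$ on $x_1,\dots,x_n$, and put $S_k=\sum_{i\le k}(2Y_i-1)$. The class contains the model that uses the empirical frequency on the first $k$ points and $1/2$ on the rest. By Pinsker's inequality, $\log(2^nM(Y))\ge S_k^2/(2k)$ for every $k\le n$. The Darling–Erdős theorem now gives
$$
R_n\ge\mathbb E\max_{k\le n}\frac{S_k^2}{2k}\ge(1-o(1))\log\log n.
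$$

**Case 2, upper bound.** Fix any design of length $n\ge1$ and identify $\mathcal H$ with its set of patterns. We show that, for every angle vector $g$,
$$
\sum_y\sqrt{P_g(y)M(y)}\le O_{\mathfrak s}(1)\cdot(2+\log n). \tag{5}
$$
Every product pmf has the form $P_g$, and (5) also applies to subdesigns. The result then follows from Theorem 1.2.

We need one fact about stars [9]. *The patterns within Hamming distance $w$ of $h\in\mathcal H$ all agree with $h$ outside a set of at most $\mathfrak sw$ coordinates.* To see this, take a minimal subfamily of their difference sets with the same union. Each of its members has a coordinate that lies in no other member. These coordinates form a star, so the subfamily has at most $\mathfrak s$ members.

*Step 1: dividing the class into pieces.* Describe a model by a pattern and two angles $a_0,a_1$. Let $\gamma_0$ be the largest power of $1/2$ not exceeding $n^{-1/2}$. A model has *scale* $\gamma_0$ if $|a_0-a_1|\le2\gamma_0$. Otherwise its scale is the power $\gamma$ of $1/2$ with $\gamma<|a_0-a_1|\le2\gamma$. There are at most $2+\log n$ scales, and all are at most one.

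Fix a scale $\gamma$ and put $w=\gamma^{-2}\le4n$. Let $\mathcal N\subseteq\mathcal H$ be a maximal set with pairwise distances greater than $w$. For $h\in\mathcal N$ and $c\in\{0,1\}$, put
$$
n_c=|\{i:h_i=c\}|,\qquad\tau_c=(n_c+w)^{-1/2}\le\gamma.
$$
Divide $[0,\pi/2]$ into consecutive intervals $J_c$ of length $\tau_c$, the last possibly shorter. The *piece* $(h,J_0,J_1)$ consists of the models of scale $\gamma$ whose pattern is within distance $w$ of $h$ and whose angles lie in $J_0$ and $J_1$. The pieces cover all models of this scale.

For each nonempty piece, fix a pair $(a_0,a_1)$ that occurs in it. Define the *center* $z$ of the piece by $z_i=a_{h_i}$.

*Step 2: the contribution of one piece.* Let $M'$ be its maximized likelihood. All its patterns agree with $h$ outside a set $D$ with $|D|\le\mathfrak sw$. On $I_c=\{i\notin D:h_i=c\}$, each of its models uses a single angle within $\tau_c$ of $a_c$. On $D$, each uses two angles within $3\gamma$ of $a_0$.

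Define an angle vector $u$ using the points $\tilde a$ of Lemma 5.2. Take $(a,\tau)=(a_c,\tau_c)$ on $I_c$, and $(a,\tau)=(a_0,\gamma)$ on $D$. Since $|I_c|\tau_c^2\le1$ and $|D|\gamma^2\le\mathfrak s$, we have $\|u-z\|^2\le7\mathfrak s$.

Under $P_u$, the labels on $I_0$, $I_1$ and $D$ are independent. Bound $M'/P_u$ by maximizing separately on these three sets. On $D$, split the likelihood ratio according to the value of the model's pattern and apply Cauchy–Schwarz. Lemma 5.2 then gives
$$
\sum_y\frac{M'(y)^2}{P_u(y)}\le e^{C\mathfrak s}.
$$
By Hölder's inequality and (4),
$$
\sum_y\sqrt{P_gM'}\le\Big(\sum_yP_g\Big)^{1/4}\Big(\sum_y\sqrt{P_gP_u}\Big)^{1/2}\Big(\sum_y\frac{M'^2}{P_u}\Big)^{1/4}\le e^{C\mathfrak s}e^{-\|g-z\|^2/8}, \tag{6}
$$
where we used $\|g-u\|^2\ge\frac12\|g-z\|^2-\|u-z\|^2$.

For $h\in\mathcal N$, let $\delta_h$ be the least distance from $g$ to the center of a piece with pattern $h$. Then
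$$
\sum_{\text{pieces}}e^{-\|g-z\|^2/8}\le\sum_{h\in\mathcal N}e^{-\delta_h^2/16}\sum_{J_0,J_1}e^{-\|g-z\|^2/16}, \tag{7}
$$
where all sums run over nonempty pieces of scale $\gamma$.

*Step 3: summing over intervals.* We claim that the inner sum in (7) is at most $C$. Let $\bar g_c$ be the average of $g$ on $\{i:h_i=c\}$. Omitting any term with $n_c=0$,
$$
\|g-z\|^2\ge\sum_cn_c\operatorname{dist}(\bar g_c,J_c)^2.
$$
Whenever $n_c\tau_c^2\ge1/9$, comparison with a Gaussian series gives
$$
\sum_{J_c}e^{-n_c\operatorname{dist}(\bar g_c,J_c)^2/16}\le C.
$$
By symmetry, assume $n_0\ge n/2$. Then $n_0\tau_0^2\ge1/9$. If $n_1\ge w$, then also $n_1\tau_1^2\ge1/2$, and the claim follows. If $n_1<w$, then $\tau_1\ge\gamma/\sqrt2$. Since $|a_0-a_1|\le2\gamma$, each $J_0$ is then paired with a bounded number of intervals $J_1$, and the claim follows again.

*Step 4: summing over patterns.* If $\gamma=\gamma_0$, then $w\ge n$ and $|\mathcal N|=1$. Suppose $\gamma>\gamma_0$. For $r\ge1$, let $\mathcal N_r=\{h\in\mathcal N:\delta_h\le r\}$.

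If this set is nonempty, fix $h\in\mathcal N_r$. For any $h'\in\mathcal N_r$, there are centers $z,z'$ with patterns $h,h'$ and $\|z-z'\|\le2r$. On each cell of $h$, the vector $z$ is constant, while the two angles of $z'$ differ by more than $\gamma$. So on each cell, one of the two values of $h'_i$ forces $|z_i-z'_i|>\gamma/2$. At most $16r^2w$ coordinates satisfy this inequality. Hence $h'$ is within distance $16r^2w$ of one of the four patterns $0$, $1$, $h$ and $1-h$.

It follows that $\mathcal N_r$ is a union of four sets of diameter at most $32r^2w$. By the fact about stars, each is constant outside at most $32\mathfrak sr^2w$ coordinates. The packing bound with $\varepsilon=1/(32\mathfrak sr^2)$ gives
$$
|\mathcal N_r|\le4e(\mathfrak s+1)(64e\mathfrak sr^2)^{\mathfrak s}.
$$
Therefore
$$
\sum_{h\in\mathcal N}e^{-\delta_h^2/16}\le\sum_{r=1}^\infty|\mathcal N_r|\,e^{-(r-1)^2/16}=O_{\mathfrak s}(1).
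$$
By (6) and (7), each scale contributes $O_{\mathfrak s}(1)$ to the right side of (2). Summing over the scales proves (5). ∎

## 6. Conclusion

The Shtarkov affinity determines minimax leave-one-out regret under logarithmic loss, up to universal constants, for every class on a countable alphabet. We used it to find the minimax regret and excess risk of logistic regression, and to classify two-level models into four rates. Our predictors are explicit, but we make no claim that they can be computed efficiently.

**Open problems.**

1. What are the best constants in Theorem 1.2?
2. Can the rate in Theorem 4.1 be attained in polynomial time? What is the optimal bound with high probability?
3. The upper bounds in Theorem 4.1 hold in every dimension, but the logarithmic lower bound uses $d\ge3$. What are the rates for $d=1$ and $d=2$?
4. In case 2 of Theorem 5.1, does $R_n/\log\log n$ tend to one?
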